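# Primary-Secondary User Cooperation under Imperfect Sensing: Load-Independent Rate Guarantees for Lossy Primary Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users (SUs) of a cognitive radio network can spend power on helping a primary user (PU) and then use the idle slots that result. With perfect sensing, the current busy/idle bit is known to suffice for every SU rate vector available to a controller that sees the PU queue and may silence the PU. We extend this theorem to noisy sensors. We assume one PU with i.i.d. arrivals of known law and finite variance, backlogged SUs, independent sensing errors, and PU success probabilities in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$. Let $\kappa$ be the largest fraction of the ideal rate region that policies based on sensing alone guarantee in all such systems, whatever the load, the number of SUs and the power budgets. For detection and false alarm probabilities $P_D\ge P_F$, we prove that $\kappa>0$ exactly when $P_D>P_F$, and that $1-\kappa=\Theta(\sqrt{1-P_D}+P_F)$. If $P_D$ stays away from $0$ and $1$, then $\log(1/\kappa)=\Theta((P_D-P_F)^{-2})$ as $P_D-P_F\to0$. For a small target sum rate $\delta$, our policies use the last $O(\log^2(1/\delta))$ sensing outputs. If $0<P_D<1$, no window of smaller order guarantees a positive fraction.

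## I. Introduction

In a cognitive radio network, SUs transmit in the slots that a licensed PU leaves empty. An SU that assists the PU shortens the busy periods and creates more such slots. The assistance consumes power that the SU also needs for its own packets.

Urgaonkar and Neely [2] solved this tradeoff for loads that the PU can carry unaided. Chatzidiamantis, Matskani, Georgiadis, Koutsopoulos and Tassiulas [1] treated all loads. Their main theorem says that randomized policies which know only whether the current slot is busy achieve the same rate region $\mathcal R_2$ as policies which see the queue and may override the priority of the PU. The theorem requires perfect sensing. For a noisy sensor, [1] formulates a non-convex optimization over memoryless policies and does not compare them with general policies.

Sensing errors have been studied in related models. In [3], the PU activity is a Markov chain that the SU does not influence. For a PU with a queue, [4], [5], [6] optimize access probabilities within prescribed protocols. The closest work on general policies is [7], which gives upper and lower throughput bounds for a queued user observed through error-free ternary feedback, without cooperation or sensor noise. We know of no earlier guarantee for a noisy sensor that is uniform in the PU load.

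The difficulty lies in heavy traffic. If only a fraction $\delta$ of the slots is idle and $\delta$ is much smaller than the miss probability, almost every "idle" report is false. Collisions then lengthen the busy periods and remove the slots that the SUs are looking for. We show that the history of reports overcomes this, because idle slots occur in clusters.

Our results hold for the model of [1] with PU success probabilities in $[\gamma,1-\gamma]$. They concern the worst-case fraction $\kappa$ of $\mathcal R_2$ achievable from sensing outputs alone.

1. We prove that $1-\kappa$ has order $\sqrt{1-P_D}+P_F$. For a perfect sensor, our policy reduces to that of [1] and achieves all of $\mathcal R_2$.
2. Every sensor with $P_D>P_F$ guarantees $\kappa\ge\exp(-C/(P_D-P_F)^2)$, where $C$ depends only on $\gamma$. The order of the exponent is optimal when $P_D$ stays away from $0$ and $1$.
3. A window of order $\log^2(1/\delta)$ suffices at a small target sum rate $\delta$. This order is necessary in the worst case when $0<P_D<1$. In particular, for $P_F<P_D<1$, memoryless policies can fall short of ours by an unbounded factor.

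Several tools come from probability theory. Detection of a hidden renewal process from noisy bits was studied by Harris and Keane [8] and by Levin, Pemantle and Peres [9]. The multilinear statistic in Appendix E and its combination with coarse graining are adapted from work on disordered pinning by Giacomin, Lacoin and Toninelli [10] and by Berger and Lacoin [11]. The idea of letting its degree grow is from [11]. The second moment calculation in Appendix F is standard in that literature. Here these tools must work for causal decisions, uniformly in the load, on a process that the decisions themselves alter.

Section II describes the model. Section III constructs the policies, states the upper bounds and derives the main theorem. Section IV concludes. The propositions are proved in the appendices.

## II. System Model

We use the imperfect sensing model of [1, Section IV-B]. Logarithms are natural.

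### A. System Model Parameters

Time is slotted. The PU receives $A_t$ packets at the end of slot $t$. The $A_t$ are i.i.d. with mean $\lambda_p>0$ and finite variance. The queue length at the start of slot $t$ is $Q_t$, with $Q_0=0$, and $X_t=\mathbf 1\{Q_t=0\}$ indicates an idle slot. The PU transmits whenever $Q_t>0$.

There is a finite set of backlogged SUs. SU $s$ has finitely many power levels $P_s(i)$, with $P_s(0)=0$, and an average power budget $\hat P_s$. At level $i$, its own packet succeeds in an idle slot with probability $r_s(i)$, where $r_s(0)=0$. If it assists the PU at level $i$, the PU packet succeeds with probability $r_p(s,i)\ge r_p(s,0)=r_p(0)$. Our one additional assumption is that, for a fixed $\gamma\in(0,1/2]$,

$$\gamma\le r_p(s,i)\le1-\gamma\qquad\text{for all }s,i.\tag{1}$$

The SUs share a sensing output $Y_t$, where $Y_t=1$ means "idle". A busy slot is reported busy with probability $P_D$, and an idle slot is reported busy with probability $P_F$. The sensing noise is independent across slots and of all other randomness. After relabeling the outputs if necessary, $P_D\ge P_F$. We write

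$$\varepsilon=1-P_D,\qquad\Delta=P_D-P_F,\qquad v=P_D(1-P_D),\qquad a=12/\gamma.$$

Thus $Y_t=1$ with conditional probability $\varepsilon+\Delta X_t$.

### B. Available Controls

After observing $Y_t$, the controller picks a pair $(s,i)$ and one of two actions.

- SU $s$ assists the PU at level $i$.
- SU $s$ sends its own packet at level $i$. If $i\ge1$ and the slot is busy, both packets fail and the PU keeps its packet.

Either action costs $P_s(i)$, whether or not the slot is busy. Level $0$ means silence.

### C. Admissible Policies, Rate Regions and the Guaranteed Fraction

A *sensing policy* chooses its control as a function of $t$, of $Y_0,\dots,Y_t$, and of an independent random seed. It may depend on all system parameters, including the arrival law. It has *window* $k$ if it uses only the latest $k$ outputs. The policies of [1] have window $1$.

A policy is *admissible* if $\mathbb EQ_T/T\to0$ and the upper limit of the average expected power of each SU is within its budget. The rate of an SU is the lower limit of its average expected number of successes. Let $\mathcal R_{\rm sen}$ be the set of nonnegative vectors dominated by the rates of some admissible sensing policy.

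The ideal region $\mathcal R_2$ is that of admissible controllers which see the queue and may silence the PU. By [1, Proposition 1 and Theorem 4], $\bar{\mathbf r}\in\mathcal R_2$ if and only if there are $q_b,q_e\ge0$ with $q_b+q_e=1$, and distributions $q(\cdot|b)$ and $q(\cdot|e)$ on pairs $(s,i)$, such that for all $s$

$$q_b\sum_{s',i}r_p(s',i)q(s',i|b)=\lambda_p,\qquad q_bP_s^b+q_eP_s^e\le\hat P_s,\qquad\bar r_s=q_e\sum_ir_s(i)q(s,i|e).\tag{2}$$

Here $P_s^b=\sum_iP_s(i)q(s,i|b)$, and $P_s^e$ is defined in the same way. Note that $|\bar{\mathbf r}|:=\sum_s\bar r_s\le q_e$.

An ideal controller can simulate the sensor and replace each collision by an unused slot. Hence $\mathcal R_{\rm sen}\subseteq\mathcal R_2$. We define

$$\kappa=\sup\{c\ge0:\ c\,\mathcal R_2\subseteq\mathcal R_{\rm sen}\text{ for every system satisfying (1)}\}.$$

This number depends only on $\gamma$, $P_D$ and $P_F$. The value $c=0$ always qualifies. Indeed, assisting in each slot with probability $q_b$, according to $q(\cdot|b)$, meets the budgets and gives i.i.d. service of rate at least $\lambda_p$.

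## III. Characterization of the Guaranteed Fraction

We first reduce the network to a problem with one binary decision per slot. We then give two rules for that problem, followed by upper bounds for all sensing policies.

### A. Reduction to a Single Link

A *link* consists of the PU queue, the sensor and decisions $U_t\in\{0,1\}$. We call $U_t=1$ an *attempt*. A packet leaves a nonempty queue with probability $\mu$ if $U_t=0$, and with probability $\mu'\le\mu$ if $U_t=1$. We require

$$\gamma\le\mu\le1-\gamma,\qquad\delta:=1-\lambda_p/\mu>0.$$

A *rule* chooses $U_t$ from the seed and $Y_0,\dots,Y_t$. It is *stable* if $\mathbb EQ_T/T\to0$. For a sequence $V_t$, write $\langle V\rangle=T^{-1}\sum_{t<T}\mathbb EV_t$. Terms $o(1)$ vanish as time tends to infinity with all parameters fixed.

Fix a nonzero $\bar{\mathbf r}\in\mathcal R_2$, a representation (2), and $\zeta,\eta\in[0,1]$. A rule defines a sensing policy as follows, with fresh randomness in every slot.

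- If $U_t=0$, then with probability $q_b/(q_b+\zeta q_e)$ a pair drawn from $q(\cdot|b)$ assists the PU. Otherwise all SUs are silent.
- If $U_t=1$, then with probability $1-\eta$ a pair drawn from $q(\cdot|e)$ sends its own packet. Otherwise all SUs are silent.

**Proposition 1.** *This construction gives a link with*

$$\gamma q_e\le(1-\zeta+\gamma\zeta)q_e\le\delta\le q_e.\tag{3}$$

*Suppose that a stable rule satisfies*

$$(1-\zeta)q_e-o(1)\le\langle U\rangle\le(1+\eta)\delta+o(1),\qquad\langle UX\rangle\ge g-o(1).$$

*Then the policy is admissible and its rates are at least $(1-\eta)(g/q_e)\bar{\mathbf r}$.*

*Proof:* See Appendix A.

### B. Frame-Based Rules

Let $(S_t,S_t')$ be i.i.d. pairs of Bernoulli variables with means $\mu,\mu'$ and $S'_t\le S_t$. Let $W_t$ be i.i.d. uniform on $[0,1]$. These two sequences, the arrivals and the seed are independent. We realize the link as

$$Q_{t+1}=\big(Q_t-(1-U_t)S_t-U_tS'_t\big)^++A_t,\qquad Y_t=\mathbf 1\{W_t\le\varepsilon+\Delta X_t\}.$$

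We compare it with two other processes.

- The *reference link*, marked by $\circ$, uses the same variables and never attempts. By induction $Q_t^\circ\le Q_t$, so $X_t\le X_t^\circ$.
- The *all-busy outputs* are $Y_t^*=\mathbf 1\{W_t\le\varepsilon\}$. A star marks any quantity computed from them with the same seed. Starred quantities are independent of the reference queue.

Put $u(t)=\Pr(X_t^\circ=1)$. The reference recursion is monotone and starts from its least state, so $u(t)$ is nonincreasing. Its limit is the stationary idle probability $\delta$. An interval is *active* if it contains a slot with $X_t^\circ=1$.

Fix a power of two $L$, and let $m$ be the least power of two with

$$m\ge L\,(1+\log(1/\delta))^2.\tag{4}$$

Divide time into *frames* of length $m$, and each frame into *blocks* of length $L$. For a frame $F$, write $\langle V\rangle_F=m^{-1}\sum_{t\in F}\mathbb EV_t$. Asymptotic bounds on these frame averages carry over to $\langle V\rangle$.

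For $t\in F$, let $\mathcal Y_t$ be the outputs in $F$ strictly before $t$. Let $Z_t$ indicate that the block containing $t$ is active, and put $Z_F=(Z_t)_{t\in F}$. Define

$$p_t=\mathbb E[X_t\mid\mathcal Y_t],\qquad\tilde p_t=\mathbb E[X_t\mid\mathcal Y_t,Z_F],\qquad d_t=d(\varepsilon+\Delta\tilde p_t\,\|\,\varepsilon+\Delta p_t),$$

where $d(\cdot\|\cdot)$ is binary relative entropy. Note that $\tilde p_t=0$ when $Z_t=0$.

The expectations are taken under the rule in use, and we set $p_t=0$ on output sequences of probability zero. The function $p_t$ depends only on the part of the rule before $t$. A rule may therefore be defined inductively in terms of $p_t$.

**Proposition 2.** *For every rule and every fixed $n\ge1$,*

$$\langle X^\circ-X\rangle\le\langle U(1-X)\rangle,\tag{5}$$

$$\sum_{j<n}u(j)\ge\frac{\gamma\sqrt n}6,\qquad\Pr\big([t,t+n)\text{ is active}\big)\le a\delta\sqrt n+o(1),\tag{6}$$

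$$\langle Z\rangle_F\le a\delta\sqrt L+o(1),\qquad\langle d\rangle_F\le\frac{4a\delta}{\sqrt L}+o(1).\tag{7}$$

*Proof:* See Appendix B.

The last bound is the source of uniformity in the load. The information lost by not knowing the active blocks is proportional to $\delta$, with no factor $\log(1/\delta)$.

A rule is *frame-based* if $U_t$ depends only on $t$, $\mathcal Y_t$, $Y_t$ and a fresh coin.

**Proposition 3.** *A frame-based rule is stable if $\mathbb EU_t^*\le1/(32a^2L)$ for all $t$ and $\langle U(1-X)\rangle_F\le\delta/4+o(1)$.*

*Proof:* See Appendix C.

### C. Achievable Rates

For an accurate sensor, we trust an "idle" report unless the predicted idle probability is at most the miss probability.

**Proposition 4.** *Suppose that $\eta:=P_F+600a^2\sqrt\varepsilon\le1/4$. If $\varepsilon=0$, put $U_t=Y_t$. Otherwise let $L$ be the largest power of two not exceeding $1/(32a^2\varepsilon)$, and put*

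$$U_t=Y_t\,\mathbf 1\{p_t>\varepsilon\}.$$

*This rule is stable, $\langle UX\rangle\ge(1-\eta)\delta-o(1)$, and $\langle U\rangle\le(1+\eta)\delta+o(1)$.*

*Proof:* See Appendix D.

For a weak sensor, we first randomize the outputs so that busy slots give fair bits. We then attempt with probability proportional to the predicted idle probability.

**Proposition 5.** *There is $C_1=C_1(\gamma)$ such that every link with $\Delta>0$ has a stable rule with*

$$\langle UX\rangle\ge\delta\exp(-C_1/\Delta^2)-o(1),\qquad\langle U\rangle\le\delta+o(1).$$

*Its window is the number $m$ in (4), for some $L\le\exp(C_1/\Delta^2)$.*

*Proof:* See Appendix E.

### D. Upper Bounds and the Main Theorem

For $\delta\in(0,1)$, let $\mathcal T_\delta$ be the following system. There is one SU with one nonzero power level, and $P_1(1)=\hat P_1=r_1(1)=1$. Also $r_p\equiv1/2$, and the arrivals are Bernoulli with mean $(1-\delta)/2$. This system satisfies (1) and has $\mathcal R_2=[0,\delta]$. Let $R(\delta)$ be the supremum of the rates of its admissible sensing policies, and let $R_k(\delta)$ be the supremum for window $k$.

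**Proposition 6.**

1. *For every sensor, $\limsup_{\delta\to0}R(\delta)/\delta\le1-(\sqrt\varepsilon+P_F)/8$.*
2. *If $v>0$ and $\Delta>0$, then $\limsup_{\delta\to0}R(\delta)/\delta\le(2/v)\exp(-v/(8\Delta^2))$. If $\Delta=0$, then $R(\delta)=o(\delta)$.*
3. *If $v>0$, then as $\delta\to0$ we have $R_k(\delta)=O(\delta^2)$ for fixed $k$, and $R_k(\delta)=o(\delta)$ for $k=o(\log^2(1/\delta))$.*

*Proof:* See Appendix F.

**Theorem 7.** *Fix $\gamma\in(0,1/2]$ and consider the systems of Section II satisfying (1). There is $C=C(\gamma)$ such that the following hold for all $P_D\ge P_F$.*

*(a) The guaranteed fraction satisfies*

$$\tfrac18\big(\sqrt{1-P_D}+P_F\big)\le1-\kappa\le C\big(\sqrt{1-P_D}+P_F\big).$$

*(b) If $\Delta=0$, then $\kappa=0$. If $\Delta>0$, then $\kappa\ge\exp(-C/\Delta^2)$. If in addition $P_D<1$, then*

$$\kappa\le\frac2v\exp\Big(-\frac v{8\Delta^2}\Big).$$

*(c) Let $\Delta>0$. For each nonzero $\bar{\mathbf r}\in\mathcal R_2$, the fractions of $\bar{\mathbf r}$ guaranteed in (a) and (b) are achieved with window at most $C'\log^2(2/|\bar{\mathbf r}|)$, where $C'$ depends only on $\gamma,P_D,P_F$. If $P_D<1$, windows of smaller order as $|\bar{\mathbf r}|\to0$ guarantee no positive fraction.*

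*Proof:* The upper bounds on $\kappa$ and the last sentence of (c) follow from Proposition 6. For the rest, fix a nonzero $\bar{\mathbf r}\in\mathcal R_2$.

For (a), put $\eta=P_F+600a^2\sqrt\varepsilon$. We show that $\kappa\ge1-2\eta/\gamma$, so we may assume $\eta<\gamma/2\le1/4$. Take $\zeta=\eta/\gamma$. By (3),

$$(1-\eta)\delta\ge\delta-\eta q_e\ge(1-\zeta)q_e.$$

The rule of Proposition 4 therefore meets the conditions of Proposition 1 with $g=(1-\zeta)q_e$. Its rates are at least $(1-\eta)(1-\zeta)\bar{\mathbf r}\ge(1-2\eta/\gamma)\bar{\mathbf r}$.

For (b), take $\zeta=1$ and $\eta=0$. Propositions 1 and 5 give rates of at least $\gamma\exp(-C_1/\Delta^2)\bar{\mathbf r}$. Since $\Delta\le1$, the factor $\gamma$ can be absorbed into the exponent.

For (c), the window is $1$ in the case $\varepsilon=0$ of Proposition 4. In the other cases it is less than $2L(1+\log(1/\delta))^2$. Here $\delta\ge\gamma q_e\ge\gamma|\bar{\mathbf r}|$, and $L$ is bounded in terms of $\gamma,P_D,P_F$. ∎

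For a perfect sensor, the construction has $\eta=\zeta=0$ and $U_t=Y_t$, which is the policy of [1].

**Remark 8.** The upper limit in (1) cannot be dropped. Change $\mathcal T_\delta$ so that $r_p\equiv1$ and $\lambda_p=1-\delta$. Then $\mathcal R_2=[0,\delta]$ still holds, but for $v>0$ every admissible sensing policy has rate at most $\delta^2/v$. This is shown at the end of Appendix F.

## IV. Conclusions

When the PU success probabilities stay away from $0$ and $1$, every informative sensor preserves a fraction of the ideal rate region that does not depend on the load, the number of SUs or their budgets. We determined the order of the loss for accurate sensors. We also determined the order of the exponent for weak sensors with $P_D$ away from $0$ and $1$, and the order of the required window when $P_F<P_D<1$.

These results are sharp in order and in the worst case. They do not give the exact region of an individual system, and the constants are not optimized. Our policies vary with time and use the arrival law, and we have not bounded the cost of computing them. The guarantees remain valid if the SUs also overhear acknowledgments, but the upper bounds are proved only without such feedback.

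## Appendix A: Proof of Proposition 1

Without an attempt, the service probability is

$$\mu=\frac{\lambda_p+\zeta q_er_p(0)}{q_b+\zeta q_e}.$$

This is a convex combination of $\lambda_p/q_b$ and $r_p(0)\le\lambda_p/q_b$. Hence $\mu\in[\gamma,1-\gamma]$ and $\delta\le q_e$. Rearranging gives $\delta=(1-\zeta)q_e+\zeta q_er_p(0)/\mu$, which proves (3). During an attempt, the PU can succeed only if the SUs are silent, so $\mu'\le r_p(0)\le\mu$.

The average power of SU $s$ is

$$(1-\langle U\rangle)\frac{q_b}{q_b+\zeta q_e}P_s^b+(1-\eta)\langle U\rangle P_s^e\le q_bP_s^b+q_eP_s^e+o(1),$$

so its budget is met. Its average success rate is $(1-\eta)\langle UX\rangle\bar r_s/q_e$. ∎

## Appendix B: Proof of Proposition 2

Since $Q_T^\circ\le Q_T$, the reference link has at least as many departures as the actual link. Thus $\mu\langle1-X^\circ\rangle\ge\mu\langle(1-X)(1-U)\rangle$, which is (5).

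Next, $0\le Q_n^\circ=\sum_{t<n}(A_t-S_t+S_tX_t^\circ)$, so

$$\sum_{t<n}X_t^\circ\ge\Big(\sum_{t<n}(S_t-A_t)\Big)^+.$$

Put $B=\sum_{t<n}(S_t-\mu)$. Jensen's inequality over the arrivals and $\lambda_p<\mu$ give $\sum_{j<n}u(j)\ge\mathbb EB^+=\frac12\mathbb E|B|$. With $b=\mu(1-\mu)\ge\gamma/2$, we have $\mathbb EB^2=nb$ and $\mathbb EB^4\le nb+3n^2b^2\le2n^2b$. By Hölder's inequality,

$$\mathbb E|B|\ge(\mathbb EB^2)^{3/2}(\mathbb EB^4)^{-1/2}\ge b\sqrt{n/2}.$$

This proves the first part of (6). The Markov property at the first reference idle slot of $[t,t+n)$ gives

$$\Pr\big([t,t+n)\text{ is active}\big)\sum_{j<n}u(j)\le\sum_{j<2n}u(t+j)=2n\delta+o(1).$$

This proves the second part of (6) and the first part of (7).

To bound the entropy $H(Z_F)$, first reveal whether $F$ is active. The probability $\beta$ of this event satisfies $\delta\le\beta\le a\delta\sqrt m+o(1)$. By (4), the entropy of this bit is at most

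$$\beta(1+\log(1/\beta))\le\beta(1+\log(1/\delta))\le a\delta m/\sqrt L+o(1).$$

Then, for $n=m,m/2,\dots,2L$, reveal which halves of each active dyadic interval of length $n$ are active. Each such interval has three possibilities, and their expected number is at most $a\delta m/\sqrt n+o(1)$. Therefore

$$H(Z_F)\le\frac{a\delta m}{\sqrt L}\Big(1+\log3\sum_{j\ge1}2^{-j/2}\Big)+o(1)\le\frac{4a\delta m}{\sqrt L}+o(1).$$

The vector $Z_F$ depends only on the arrivals and the $S_t$. Hence $W_t$ is independent of $(X_t,\mathcal Y_t,Z_F)$, and $\Pr(Y_t=1\mid\mathcal Y_t,Z_F)=\varepsilon+\Delta\tilde p_t$. The chain rule for mutual information [12] gives

$$\sum_{t\in F}\mathbb Ed_t=I\big(Z_F;(Y_t)_{t\in F}\big)\le H(Z_F),$$

which completes (7). ∎

## Appendix C: Proof of Proposition 3

We first show that $\langle U^*\rangle_F\le\delta$ for all late frames. This is immediate if $\delta\ge1/(32a^2L)$. Otherwise, (6), the choice of $m$ and the inequality $\sqrt\delta(1+\log(1/\delta))\le2$ give

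$$\Pr(F\text{ is active})\le2a\sqrt{2L\delta}+o(1)\le\tfrac12+o(1).$$

In an inactive frame, every slot is busy and $U_t=U_t^*$. Activity is independent of $U^*$, so

$$(\tfrac12-o(1))\langle U^*\rangle_F\le\langle U(1-X)\rangle_F\le\delta/4+o(1).$$

The claim follows.

For the $j$th frame $F_j$, put $\Xi_j=\sum_{t\in F_j}(A_t-S_t(1-U_t^*))$. These variables are independent and have uniformly bounded variances. Their means $\mu m(\langle U^*\rangle_{F_j}-\delta)$ are nonpositive for all large $j$.

Among the first $J$ frames, let $F_i$ be the last that contains an actual idle slot. It exists because $Q_0=0$. At its end, the queue is at most $\sum_{t\in F_i}A_t\le m+\Xi_i$. In each later frame $F_j$ with $j<J$, we have $U=U^*$, so the change in the queue is at most $\Xi_j$. Hence

$$Q_{Jm}\le m+\max_{i<J}\sum_{j=i}^{J-1}\Xi_j.$$

Doob's $L^2$ maximal inequality, applied to the centered sums, gives $\mathbb EQ_{Jm}=O(\sqrt J)$. Within a frame, the mean queue grows by at most $\lambda_pm$. The rule is therefore stable. ∎

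## Appendix D: Proof of Proposition 4

If $\varepsilon=0$, no attempt occurs in a busy slot. Then $Q=Q^\circ$ and $\langle UX\rangle=\langle U\rangle=(1-P_F)\delta+o(1)$.

Let $\varepsilon>0$. The hypothesis ensures that $L$ exists and that $\Delta\ge1/2$. An error $U_t\ne X_t$ requires a false alarm, a miss with $p_t>\varepsilon$, or an idle slot with $p_t\le\varepsilon$. Thus

$$\Pr(U_t\ne X_t)\le P_Fu(t)+\mathbb E\big[\varepsilon\mathbf 1\{p_t>\varepsilon\}+\tilde p_t\mathbf 1\{p_t\le\varepsilon\}\big].$$

We claim that the expression in brackets is at most $4\varepsilon Z_t+18d_t$. Put $x=\varepsilon+\Delta\tilde p_t$ and $y=\varepsilon+\Delta p_t$. Then

$$d_t=\int_y^x\frac{x-z}{z(1-z)}\,dz\ge\frac{(x-y)^2}{2\max(x,y)}.$$

There are four cases.

- If $p_t>\varepsilon$ and $Z_t=1$, the claim is immediate.
- If $p_t>\varepsilon$ and $Z_t=0$, then $x=\varepsilon$ and $y\ge3\varepsilon/2$. Hence $d_t\ge y/18\ge\varepsilon/18$.
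- If $p_t\le\varepsilon$ and $\tilde p_t\le4\varepsilon$, then $\tilde p_t\le4\varepsilon Z_t$.
- If $p_t\le\varepsilon$ and $\tilde p_t>4\varepsilon$, then $x\le5\tilde p_t/4$ and $x-y\ge3\tilde p_t/8$. Hence $d_t\ge9\tilde p_t/160\ge\tilde p_t/18$.

Now (7) and $1/(64a^2\varepsilon)<L\le1/(32a^2\varepsilon)$ give

$$\langle|U-X|\rangle_F\le\Big(P_F+4a\varepsilon\sqrt L+\frac{72a}{\sqrt L}\Big)\delta+o(1)\le\eta\delta+o(1).$$

Since $\mathbb EU_t^*\le\varepsilon\le1/(32a^2L)$, Proposition 3 gives stability. By (5),

$$\langle UX\rangle=\langle X\rangle-\langle X(1-U)\rangle\ge\langle X^\circ\rangle-\langle|U-X|\rangle.$$

Also $\langle U\rangle\le\langle X^\circ\rangle+\langle|U-X|\rangle$. Both stated bounds follow. ∎

## Appendix E: Proof of Proposition 5

Replace each output $Y_t$ by a fresh bit that equals $1$ with probability $(1+Y_t-\varepsilon)/2$. From now on, $Y_t$ denotes the new bit. It equals $1$ with conditional probability $(1+\Delta X_t)/2$. Section III-B applies to this sensor, with $(\varepsilon,\Delta)$ replaced by $(1/2,\Delta/2)$. The sign $\xi_t=2Y_t-1$ has conditional mean $\Delta X_t$, and the $\xi_t^*$ are independent fair signs.

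*Step 1: a statistic with a large mean before idle slots.* Put $D_n=\sum_{j=1}^nu(j)^2$, and let $n$ be the least integer with $\Delta^2D_n\ge4$. It exists because $u\ge\delta$, and $\Delta^2D_n\le5$. By (6) and Hardy's inequality,

$$\frac{\gamma^2}{36}\log n\le\sum_{k=1}^n\Big(\frac1k\sum_{j<k}u(j)\Big)^2\le4\sum_{j<n}u(j)^2\le\frac{20}{\Delta^2}.\tag{8}$$

Let $h$ be the least integer with $2^h\ge24a/\Delta$. Put $\ell=hn$ and $M=2(15h)^h$. On $\{-1,1\}^\ell$, define

$$f(x)=D_n^{-h/2}\sum_{j_1,\dots,j_h=1}^nu(j_1)\cdots u(j_h)\,x_{j_1}x_{j_1+j_2}\cdots x_{j_1+\dots+j_h},\qquad w=\min(|f|,M).$$

Write $\mathbb E_*$ for expectation over fair signs. Different tuples give different monomials, so $\mathbb E_*w^2\le\mathbb E_*f^2=1$.

As $t\to\infty$, the law of $(\xi_{t-1}^\circ,\dots,\xi_{t-\ell}^\circ)$ given $X_t^\circ=1$ converges to a law $\nu$. Indeed, by the Markov property and $u(t)\to\delta>0$, its moment indexed by $I=\{i_1<\dots<i_k\}$ converges to

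$$\hat\nu(I)=\Delta^ku(i_1)u(i_2-i_1)\cdots u(i_k-i_{k-1}).$$

Consequently $\mathbb E_\nu f=(\Delta^2D_n)^{h/2}\ge2^h$.

Since $u$ is nonincreasing, $D_\ell\le hD_n$. Hence $\sum_{|I|=k}\hat\nu(I)^2\le(\Delta^2D_\ell)^k\le(5h)^k$. Bonami's inequality [13, Section 9.1] states that a polynomial $f$ of degree at most $h$ in independent fair signs satisfies $\mathbb E_*f^4\le9^h(\mathbb E_*f^2)^2$. Expand $f^2$ in multilinear monomials, which have degree at most $2h$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\mathbb E_\nu f^2\le(\mathbb E_*f^4)^{1/2}\Big(\sum_{k=0}^{2h}(5h)^k\Big)^{1/2}\le M.$$

As $w\ge|f|-f^2/M$, we obtain

$$\mathbb E_\nu w\ge2^h-1\ge12a/\Delta.\tag{9}$$

*Step 2: the rule.* Let $L$ be the least power of two with $L\ge M^4\ell^2$, and put $\theta=1/(32a^2L)$. By (8) and the choice of $h$, we have $\log L=O(\Delta^{-2})$, with a constant depending only on $\gamma$.

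In slot $t$, attempt with probability $\theta p_t$, using a fresh coin. Then

$$\mathbb EU_t^*\le\theta,\qquad\mathbb EU_t\le\theta u(t),\qquad\mathbb E[U_tX_t]=\theta\,\mathbb Ep_t^2.\tag{10}$$

The rule is stable by Proposition 3, and $\langle U\rangle\le\delta+o(1)$. It remains to bound $\langle p^2\rangle$ from below.

*Step 3: the effect of collisions.* Put $w_t=w(\xi_{t-1},\dots,\xi_{t-\ell})$ if $t-\ell$ lies in the frame of $t$, and $w_t=0$ otherwise. Define $w_t^\circ$ and $w_t^*$ likewise. Since $\ell\le m/2$, (9) gives $\langle X^\circ w^\circ\rangle\ge6a\delta/\Delta-o(1)$.

The actual and reference outputs agree wherever the idle indicators agree. Hence, for $t\ge\ell$,

$$X_tw_t\ge X_t^\circ w_t^\circ-M\sum_{j=0}^\ell(X_{t-j}^\circ-X_{t-j}).$$

By (5) and (10), $\langle X^\circ-X\rangle\le\theta\delta+o(1)$. Since $M(\ell+1)\theta\le1$,

$$\langle Xw\rangle\ge5a\delta/\Delta-o(1).\tag{11}$$

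Also, $w_t=w_t^*$ unless the preceding $\ell$ slots form an active interval. That event has probability at most $\ell\delta+o(1)$. As $w_t^*$ is independent of $Z_t$, (7) gives

$$\langle Zw^2\rangle\le\langle Z\rangle+M^2\ell\delta+o(1)\le2a\delta\sqrt L+o(1).\tag{12}$$

*Step 4: removing the side information.* The variable $w_t$ is a function of $\mathcal Y_t$, so $\langle Xw\rangle=\langle\tilde pZw\rangle$. By Cauchy–Schwarz, (11) and (12),

$$\langle\tilde p^2\rangle\ge\frac{25a\delta}{2\Delta^2\sqrt L}-o(1).$$

Pinsker's inequality $d(x\|y)\ge2(x-y)^2$ gives $d_t\ge\Delta^2(\tilde p_t-p_t)^2/2$. By (7),

$$\langle(\tilde p-p)^2\rangle\le\frac{8a\delta}{\Delta^2\sqrt L}+o(1).$$

Since $p_t=\mathbb E[\tilde p_t\mid\mathcal Y_t]$,

$$\langle p^2\rangle=\langle\tilde p^2\rangle-\langle(\tilde p-p)^2\rangle\ge\delta/\sqrt L-o(1).$$

Thus $\langle UX\rangle\ge\delta/(32a^2L^{3/2})-o(1)$. The bound on $\log L$ completes the proof. ∎

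## Appendix F: Proof of Proposition 6 and Remark 8

A sensing policy for $\mathcal T_\delta$ is a rule for a link with $\mu=1/2$ and $\mu'=0$. Its rate is $\bar r=\liminf\langle UX\rangle$. Stability forces the departure rate $\mu\langle(1-X)(1-U)\rangle$ to tend to $\lambda_p$, so

$$\langle\max(X,U)\rangle=\delta+o(1).\tag{13}$$

Let $\tau$ be the return time of the reference queue to $0$, and let $K_\delta$ be its law. At $\delta=0$, this queue is distributed as half the absolute value of a simple random walk at even times. By [14, Chapter III], both $\Pr(Q_j^\circ=0)$ and $\Pr(\tau>j)$ then equal $u_0(j)=\binom{2j}j4^{-j}$. For $j\ge1$,

$$\frac1{2\sqrt j}\le u_0(j)<\frac1{\sqrt{j+1}},\qquad K_0(j)=\frac{u_0(j-1)}{2j}.\tag{14}$$

As $\delta\to0$, we have $u(j)\to u_0(j)$ and $K_\delta(j)\to K_0(j)$ for each $j$. Since $K_0$ is a probability law, the latter convergence also holds in total variation.

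*Part 1.* Each idle slot $t_0$ starts a *cycle*, made of the later slots up to and including the next idle one. Condition on the seed and the history through the decision at $t_0$. We bound from below the probability that the cycle contains an error $U_t\ne X_t$.

The first slot of the cycle is busy with probability $\lambda_p<1/2$, and the two output laws are at total variation distance $\Delta$. An error therefore occurs there with probability at least $\lambda_p(1-\Delta)$. This tends to $(\varepsilon+P_F)/2$ as $\delta\to0$.

For a second bound, suppose $0<\varepsilon\le1/2$. Measure time from $t_0$. Let $\tau$ be the time at which the queue would next be idle without attempts, and let $\sigma$ be the time of the next attempt. A cycle without errors has $\sigma=\tau$. Let $\sigma^*$ be the value of $\sigma$ when the outputs after $t_0$ are the all-busy ones.

On $\{\sigma=\tau=j\}$, the rule sees $j-1$ outputs from busy slots and then one from an idle slot. Each output value has probability at least $\varepsilon$ in a busy slot, so

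$$\Pr(\sigma=\tau=j)\le K_\delta(j)\Pr(\sigma^*=j)/\varepsilon.$$

With $n=\lfloor1/\varepsilon\rfloor$, the error probability is therefore at least $\Pr(\tau>n)-\varepsilon^{-1}\max_{j>n}K_\delta(j)$. By (14), this tends to

$$u_0(n)\Big(1-\frac1{2(n+1)\varepsilon}\Big)\ge\frac{\sqrt\varepsilon}4.$$

A limiting lower bound of $\sqrt\varepsilon/4$ is trivial for $\varepsilon=0$. For $\varepsilon>1/2$ it follows from the first bound.

Thus the conditional error probability is at least a number $\rho_\delta$, independent of the policy and the history, with

$$\liminf_{\delta\to0}\rho_\delta\ge\max(\sqrt\varepsilon/4,P_F/2)\ge\rho:=(\sqrt\varepsilon+P_F)/6.$$

The cycles are disjoint, and at most one cycle started before $T$ is unfinished at $T$. Hence $\langle|U-X|\rangle\ge\rho_\delta\langle X\rangle-1/T$. By (13),

$$\langle UX\rangle=\delta-\langle|U-X|\rangle+o(1)\le\delta-\rho_\delta\langle UX\rangle+o(1).$$

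So $R(\delta)\le\delta/(1+\rho_\delta)$. Since $\rho\le1/3$, we have $1/(1+\rho)\le1-3\rho/4$, which proves Part 1.

*Part 2.* Let $v,\Delta>0$. Put $\chi=\Delta^2/v$ and $n=\lfloor\exp(1/(2\chi))\rfloor$. By (14), for small $\delta$ we have $u(j)\le(j+1)^{-1/2}$ for all $j<n$. Hence

$$\chi\sum_{j=1}^{n-1}u(j)^2\le\tfrac12,\qquad\sum_{j<n}u(j)\le2\sqrt n.\tag{15}$$

Divide time into intervals $J=[t_0,t_0+n)$. Condition on the $\sigma$-field $\mathcal G$ generated by the seed and all arrival, service and sensing variables before $t_0$. For $t\in J$, put

$$g_t=\mathbb E[X_t^\circ\mid\mathcal G],\qquad\hat p_t=\mathbb E[X_t\mid\mathcal G,Y_{t_0},\dots,Y_{t-1}].$$

Monotonicity of the reference queue gives $g_t\le u(t-t_0)$.

Let $\omega$ denote the arrival and service variables in $J$. The indicator $X_t$ is a function of $\omega$ and the earlier outputs, and is at most $X_t^\circ(\omega)$ for every output sequence. The likelihood ratio of the outputs in $J$, relative to the all-busy law, is

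$$\Lambda(y)=\mathbb E_\omega\prod_{t\in J}\Big(1+\frac\Delta v(y_t-\varepsilon)X_t(\omega,y)\Big).$$

Square this using an independent copy $\omega'$, and integrate the outputs under the all-busy law, from last to first. All factors are nonnegative, and slot $t$ contributes at most $1+\chi X_t^\circ(\omega)X_t^\circ(\omega')$. Therefore

$$\mathbb E_*\Lambda^2\le\sum_{I\subseteq J}\chi^{|I|}\Pr(X_t^\circ=1\text{ for all }t\in I\mid\mathcal G)^2\le1+2\chi\sum_{t\in J}g_t^2.$$

The last step fixes the first point of $I$ and sums over the gaps, using the Markov property and (15).

By Jensen's inequality, the relative entropy of the output law from the all-busy law is at most $\log\mathbb E_*\Lambda^2$. By the chain rule and Pinsker's inequality, it is at least $2\Delta^2\sum_{t\in J}\mathbb E[\hat p_t^2\mid\mathcal G]$. Hence

$$\sum_{t\in J}\mathbb E\hat p_t^2\le\frac1v\sum_{t\in J}u(t-t_0)u(t),\qquad\text{so}\qquad\langle\hat p^2\rangle\le\frac{2\delta}{v\sqrt n}+o(1).$$

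Let $\hat U_t$ indicate that, given the seed and the earlier outputs, some value of $Y_t$ would cause an attempt. Each value has probability at least $v$ in a busy slot. By (13),

$$\langle\hat U\rangle\le\langle X\rangle+\langle U(1-X)\rangle/v\le\delta/v+o(1).\tag{16}$$

Since $\langle UX\rangle\le\langle\hat U\hat p\rangle$, Cauchy–Schwarz gives $\bar r\le\sqrt2\,\delta\,n^{-1/4}/v$. The stated bound follows from $n\ge\frac12\exp(1/(2\chi))$.

If $\Delta=0$, the outputs can be generated from the seed. Any such policy is then also available with the sensor $P_D=1/2$, $P_F=1/2-\Delta'$. Apply the bound just proved and let $\Delta'\to0$.

*Part 3.* Consider a policy with window $k$, where $k\delta<1$. For $t\ge k$, put $N_t=\sum_{j<k}X_{t-j}^\circ$. On $\{N_t=0\}$ we have $U_t=U_t^*$. This event is independent of $U_t^*$ and has probability at least $1-k\delta-o(1)$. By (13),

$$\langle U^*\rangle\le\delta/(1-k\delta)+o(1).$$

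Condition on the seed, all arrival and service variables, and the outputs before the window. Each output pattern in the window then has probability at most $v^{-N_t}$ times its all-busy probability. Thus, for $x>0$,

$$\mathbb E[U_tX_t]\le v^{-x}u(t)\,\mathbb EU_t^*+\Pr(X_t^\circ=1,\ N_t>x).$$

Taking $x=k$ gives $R_k(\delta)\le v^{-k}\delta^2/(1-k\delta)$, which is the first claim.

For the second claim, note that $\mathbb E[X_t^\circ N_t]\to\delta\sum_{j<k}u(j)$ as $t\to\infty$. The reference queue has increments of size at most $1$, with nonpositive mean away from $0$. Hence $\mathbb E(Q_k^\circ)^2\le k$, and flow balance gives

$$\sum_{j<k}u(j)=2\,\mathbb EQ_k^\circ+k\delta\le2\sqrt k+k\delta.$$

Take $x=\log(1/\delta)/(2\log(1/v))$. By Markov's inequality,

$$\frac{R_k(\delta)}\delta\le\frac{\sqrt\delta}{1-k\delta}+\frac{2\log(1/v)\,(2\sqrt k+k\delta)}{\log(1/\delta)}.$$

This tends to $0$ when $k=o(\log^2(1/\delta))$.

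*Remark 8.* In the modified system, (13) and (16) still hold. Moreover $X_t\le1-A_{t-1}$, and $A_{t-1}$ is independent of $\hat U_t$. Hence $\langle UX\rangle\le\delta\langle\hat U\rangle+o(1)\le\delta^2/v+o(1)$. ∎
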